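# Worst-Case Information Freshness of Age-Aware Scheduling in Multi-Hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oldest Packet First (OPF) and Highest Age First (HAF) have been proposed as age-aware replacements for First Come First Serve (FCFS) in multi-hop satellite networks. This paper asks what average Age of Information (AoI) they can guarantee over all topologies. We consider unit-rate Poisson sources, lossless non-preemptive exponential links with load at most $\rho$, and routes of at most $K$ hops. Under FCFS, every source has average AoI at most $2K/(1-\rho)$. We first construct tree networks with two-hop routes and loads approaching one in which FCFS keeps every average AoI at most 6, while under OPF and HAF one source has arbitrarily large AoI. We then show that, for fixed $K\ge102$ and $\rho$ close enough to one, the worst-case average AoI of either policy lies between $(1-\rho)^{-K/800}$ and $O(K^2(1-\rho)^{-3K-2})$. Hence no guarantee polynomial in $K$ and $1/(1-\rho)$ is possible.

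## I. Introduction

A status update that crosses a satellite constellation competes with other traffic at every relay. Updates reach a relay with different ages, so it is natural to favor the oldest packet, or the source with the stalest information. These are the OPF and HAF policies.

Chiariotti, Vikhrova, Soret, and Popovski [1] compare both policies with FCFS. In their line and dumbbell simulations, the three policies have similar average AoI, and the age-aware ones are fairer on the line. They also state one upper bound for all three. For error-free links it amounts to
$$\bar\Delta\le\frac1\lambda+\sum_{j}\Big(\frac1{\alpha_j}+\frac1{\mu_j}\Big),\tag{1}$$
where $\lambda$ is the source rate, and $\mu_j$ and $\alpha_j$ are the service rate and spare capacity of the $j$-th link on the route. The analysis treats cross traffic as Poisson and is intended to cover any network with Poisson sources.

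In this paper, we determine how much of this guarantee OPF and HAF can retain. Under these policies, a source inherits the age of the traffic it meets and passes it on to other sources. We show that no bound in terms of $\lambda$, $K$, and the spare capacities exists. A bound in terms of the load does exist, but its degree in $1/(1-\rho)$ must grow linearly with $K$.

Sec. II reviews earlier work, and Sec. III gives the model. Sec. IV proves the upper bounds and Sec. V the lower bounds. Sec. VI concludes.

## II. Related work and contributions

The queueing analysis of AoI began with [2]. FCFS systems with cross traffic are studied in [1], [3]–[5], and policies that favor the freshest packet of a single source in [6]. These works do not address the worst case of OPF or HAF over topologies.

In packet routing, OPF is known as Longest-In-System. In a fixed stochastic network, it is stable below capacity [7], and it optimizes the tail decay rate of the largest end-to-end delay [8]. For adversarial traffic, Andrews et al. [9] bound its delay by a multiple of $(1-\rho)^{-K}$. Our upper bound adapts their hop-by-hop recursion to moments.

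The closest lower bounds are those of Andrews and Zhang [10], which are exponential in the route length, and of Adler and Rosén [11], which are linear in the depth of an acyclic network. We borrow from them the idea of building up age over many generations of flows. Both rely on an adversary who starts and stops flows at chosen instants. We know of no published counterpart for independent Poisson sources on routes of bounded length.

For the model of Sec. III, the contributions are as follows.

- We bound the average AoI of OPF and HAF on every topology, independently of the network size (Theorem 1).
- We show that two hops suffice to make both policies arbitrarily worse than FCFS on the same network (Theorem 2). For OPF this is the smallest possible number, since it coincides with FCFS on one-hop routes.
- We show that, for fixed $K$ and $\rho\to1$, the worst-case exponent of $1/(1-\rho)$ is of order $K$ (Theorem 3). The adversary is replaced by a tree of links that amplifies the randomness of the service times.

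## III. System model

### A. Network and policies

A network has finitely many links and sources. The sources are independent Poisson processes of rate $\lambda=1$. Each has a fixed route of at most $K$ distinct links.

Link $e$ is used by $m_e$ sources. It is an error-free, work-conserving, non-preemptive server with an infinite buffer and independent exponential service times of rate $\mu_e$. Its load is $m_e/\mu_e\le\rho<1$, and its spare capacity is $\alpha_e=\mu_e-m_e$. We represent its service by a Poisson process $S$ of potential completions. The packets of a source stay in order, and none is discarded.

The AoI $\Delta(t)$ of a source is the time since the generation of its last delivered packet. The network starts empty with zero ages, and
$$\bar\Delta=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\Delta(t)\,dt.$$

OPF starts the waiting packet that was generated first. HAF starts the first waiting packet of the backlogged source with the highest age at the link. We read this age, in the definition of [1], as the time since the generation of the source's last packet sent over that link.

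### B. Stamps and busy periods

Under OPF, the *stamp* of a packet is its generation time. Under HAF, it is the generation time of the preceding packet of the same source, or 0 for the first packet. Both policies then start the waiting packet with the smallest stamp. Apart from that initial point, the stamps of source $f$ form a unit-rate Poisson process $N_f$. All our arguments for OPF and HAF cover both policies at once.

**Lemma 1.** *Let $M(u)$ be the number of packets with stamp at most $s$ that reach a given link after time $u$. Suppose a packet with stamp at most $s$ arrives at $\tau$ and departs at $\tau'$. Then there is $u\le\tau$ such that*
$$S(u,t]\le M(u)-M(t)+2\qquad\text{for all }t\in[\tau,\tau'].$$

*Proof.* Let $u$ be the start of the period containing $\tau$ in which the link continuously holds a packet with stamp at most $s$. At most one packet with a larger stamp completes service in this period. Every other completion belongs to a packet with stamp at most $s$ that arrived in $[u,t]$. ∎

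### C. Probabilistic tools

We write $x\vee y=\max(x,y)$ and $\|Z\|=\inf\{s>0:\mathbb Ee^{|Z|/s}\le2\}$. This norm has the following standard properties [12].

- $\mathbb E|Z|\le\|Z\|$, $\|1\|<3/2$, and $\mathbb P(|Z|>z)\le2e^{-z/\|Z\|}$.
- The $L^p$ norm satisfies $\|Z\|_p=O(p\|Z\|)$.
- If $\mathbb P(|Z|>z)\le Be^{-z/s}$ for all $z\ge 0$, with $B\ge2$, then $\|Z\|=O(s\log B)$.
- A sum of $n$ independent centered variables of norm at most $W$ has norm $O(\sqrt nW)$.

Let $N$ be a Poisson process of rate $r$, and fix a time $s$ and $\theta\in(0,1]$. The exponential martingale gives a variable $\zeta\ge0$ such that
$$\big|N(I)-r|I|\big|\le\theta r|I|+\zeta,\qquad\|\zeta\|=O(1/\theta),\tag{2}$$
simultaneously for all intervals $I$ with an endpoint at $s$. Counts over $(s,u]$ are signed when $u<s$.

Finally, let $\xi_1,\dots,\xi_n$ be independent centered vectors in $\mathbb R^p$, with $n\ge4$ and $p\ge3$. Suppose that their entries are bounded in absolute value by $B\ge1$, and that $n^{-1}\sum_f\mathbb E\xi_{fi}^2\ge1$ for every $i$. Then, for all real $c_i$ and $y\ge0$,
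$$\mathbb P\Big(\Big|\max_i\Big(c_i+\frac1{\sqrt n}\sum_f\xi_{fi}\Big)\Big|\le y\Big)=O\Big(y\sqrt{\log p}+\frac{B\log^{7/6}(pn)}{n^{1/6}}\Big).\tag{3}$$
This is the central limit theorem for rectangles of Chernozhukov, Chetverikov, and Kato [13, Prop. 2.1], with $B_n=2B^3$, combined with Nazarov's inequality [13, Lemma A.1].

## IV. Upper bounds on the average AoI

### A. The FCFS policy

Let $b$ be the number of undelivered packets of a source at time $t$. Since $b=N(t-\Delta(t),t]$,
$$\Delta(t)\le2b+\sup_{x\ge0}\big(x-2N(t-x,t]\big).$$
The supremum has mean at most 2, because $e^{x/2-N(t-x,t]}$ is a supermartingale in $x$. By Kelly's product form [14], the source has on average $1/\alpha_e$ packets at each link $e$ of its route. As $\alpha_e\ge(1-\rho)/\rho$, we obtain
$$\bar\Delta_{\rm FCFS}\le2+2\sum_{e\in\text{route}}\frac1{\alpha_e}\le\frac{2K}{1-\rho}.\tag{4}$$

### B. The OPF and HAF policies

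**Theorem 1.** *If $1/2\le\rho<1$, every source in every network has $\bar\Delta\le CK^2(1-\rho)^{-3K-2}$ under OPF and HAF, where $C$ is an absolute constant.*

*Proof.* Put $\eta=1-\rho$, $p=C_0K\eta^{-K-1}$ for a large constant $C_0$, and $\theta=1/p$.

Let $D_{f,k}(s)$ be the least $x\ge0$ such that all packets of $f$ with stamp at most $s$ have crossed their first $k$ links, or their whole route, by time $s+x$. For $k=0$ we only require that they have been generated. Fix a horizon $T$, and set
$$L_k=\sup_{f,\ s\le T}\|D_{f,k}(s)\|_p,\qquad L=L_K.$$
Then $L_0\le p$. Also $L<\infty$: the number of packets with stamp at most $T$ has all moments, and a link holding such a packet completes at most one other packet before serving one of them.

Fix $f$, $k\ge1$, and $s$, and measure time from $s$. Write $D=D_{f,k-1}(s)$ and $D'=D_{f,k}(s)$. For each of the $m$ sources $g$ on the $k$-th link of $f$, let $D_g(\cdot)$ be its delay function up to that link. Put
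$$\hat D_g=\sup_{r\le0}\big(D_g(r)+\theta r\big).$$
The function $r+D_g(r)$ is nondecreasing. Hence $\hat D_g>x$ implies $D_g(-i\theta x)>x(1-\theta+i\theta^2)$ for some integer $i\ge0$. Integrating the union bound gives
$$\mathbb E\hat D_g^p\le L^p\sum_{i\ge0}(1-\theta+i\theta^2)^{-p}\le12pL^p.$$
Thus $\bar D=m^{-1}\sum_g(\hat D_g\vee D)$ satisfies $\|\bar D\|_p\le(13p)^{1/p}L$.

A packet of $g$ with stamp $r\le0$ reaches the link by time $\hat D_g+(1-\theta)r$. Suppose $D'>0$. Apply Lemma 1, estimate $M(u)$ and $S(u,D']$ by (2), and divide by the link rate. For some $u\le D$, this gives
$$(1-\theta)D'\le u+\theta|u|+\rho(1+3\theta)(\bar D-u)+\zeta,\qquad\|\zeta\|_p=O(p^2).$$
The right side increases in $u$, since $4\theta\le\eta$. Setting $u=D$ gives $(1-\theta)D'\le\eta D+(\rho+3\theta)\bar D+\zeta$, which also holds when $D'=0$. Taking norms,
$$L_k\le\eta L_{k-1}+\big(\rho+O(p^{-1}\log p)\big)L+O(p^2).$$
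Sources with fewer than $k$ links satisfy this bound trivially. Iteration yields
$$L\le\big(1-\eta^K+O(p^{-1}\log p)\big)L+O(p^2).$$
For large $C_0$, the coefficient of $L$ is at most $1-\eta^K/2$. Therefore $L=O(p^2\eta^{-K})$, uniformly in $T$.

If $\Delta(t)>2x$, then either $D_{f,K}(t-x)>x$ or no packet was generated in $[t-2x,t-x]$. Hence $\mathbb E\Delta(t)\le2L+2$. ∎

## V. Lower bounds on the average AoI for the OPF and HAF policies

### A. Tree networks

A *stream* is a source in a finite tree network, observed at the end of its route. It is *fresh* if the route is empty.

We build streams by a single operation, with a large integer $n$ and a parameter $\alpha\in[1/n,1]$. Take one stream, the *target*, and $n$ copies of another, the *blockers*, all on disjoint networks. Append to their routes a common new link of rate $\mu=n+1+\alpha$. The blockers terminate there. The target, observed after the link, is the new stream.

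Loynes' construction [15], applied link by link, gives a stationary ergodic version of each tree. The initially empty network coincides with it after a finite time, so we work in stationarity. Let $\mathcal F_t$ be the history of generations and potential completions up to time $t$. The notation $\tilde O$ hides powers of $\log n$.

The *lag* of a stream is
$$a(t)=t-\min\{\text{stamps of packets that have not passed by time }t\}.$$
The AoI is at least the lag. The lag grows at rate at most one, and appending a link can only increase it. A fresh stream has $\|a^+\|=O(1)$ and $\mathbb P(a<-x)\le e^{-x}$.

Let $\tau$ be the time at which the last packet with stamp at most 0 passes. Since $\tau\le t$ exactly when $a(t)<t$, the variables $\tau$ and $a$ have the same law. A stream has *floor* $d$ if $\mathbb P(a<d)\le n^{-4}$.

At a link, we use the following notation.

| Notation | Definition |
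|---|---|
| $a_0$ | Lag of the target before the link |
| $a_1,\dots,a_n$ | Lags of the blockers before the link |
| $\tau,\ \tau'$ | Passage times of the target before and after the link |
| $A$ | Arrival process of all the blockers |
| $G(t)$ | $\mathbb E(t-a_1\vee d)^+$, for a given level $d$ |

The function $G$ is convex and nondecreasing, and
$$(t-d)^+-\mathbb E(a_1-d)^+\le G(t)\le(t-d)^+.\tag{5}$$
We first limit how much one link can delay its target.

**Lemma 2.** *Let $1\le W\le n^{O(1)}$ and $\Sigma=\sqrt nW+n\sqrt W+n/\alpha$. Suppose that $\|(a_1-d)^+\|\le W$ and $\|(a_0-d+\Lambda)^+\|\le W$.*

*(a) If $\Lambda=0$, then $G(\tau')\le G(\tau)+\xi$, where $\xi\ge0$ and $\|\xi\|=O(n^{-1}\Sigma\log n)$. Consequently, $(\tau'-d)^+\le(\tau-d)^++W+\xi$.*

*(b) If $\Lambda\ge\Sigma\log^3n$ and the blockers have floor $d$, then $\mathbb P(\tau'\ge d-\Lambda/2)\le2n^{-3}$.*

*Proof.* Put $d_0=d-\Lambda$, and $d_f=d$ for $f\ge1$. In Lemma 1 with $s=0$, we have $M(u)=\sum_fN_f[u-a_f(u),0]$. Replacing $a_f$ by $a_f\vee d_f$ gives a nonincreasing function $M^*\ge M$. Set
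$$\Gamma(u)=\sum_f\mathbb E(a_f\vee d_f-u)^+,\qquad H(u)=\sum_f\mathbb E(u-a_f\vee d_f)^+.$$
We claim that, for all $u$,
$$|M^*(u)+S(d,u]-\Gamma(u)-\mu(u-d)|\le\Xi+\alpha|u-d|,\qquad\|\Xi\|=O(\Sigma\log n).\tag{6}$$

Split the $f$-th interval in $M^*(u)$ into a deterministic piece of length $(d_f-u)^+$ ending at 0, and a remainder of length at most $(a_f(u)-d_f)^+$. Apply (2), with $\theta=\alpha/(4\mu)$, to $S$, to $N_0$, and to $N_1+\dots+N_n$. The deterministic pieces and $S$ then contribute an error of at most $\alpha|u-d|/2$ plus one variable of norm $O(n/\alpha)$.

For fixed $u$, apply (2) to each remainder with $\theta=W^{-1/2}$. Replacing the counts by the lengths costs norm $O(n\sqrt W)$ in total. The lengths are independent, so replacing their sum by its mean costs norm $O(\sqrt nW)$. Now take a union bound over integer $u-d$, allowing a further error $\alpha|u-d|/4$. This multiplies the norm by $O(\log n)$. Monotonicity of $M^*$ extends the estimate to real $u$ at cost $O(n)$, proving (6).

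Up to an additive constant, $\Gamma(u)+\mu(u-d)$ equals $H(u)+\alpha(u-d)$. So for any $t\in[\tau,\tau']$ with $M(t)=M^*(t)$, Lemma 1 and (6) give
$$H(t)-2\alpha(d-t)^+\le H(\tau)+\Xi',\tag{7}$$
where $\Xi'=2\Xi+2+2\alpha(\tau-d)^+$ has norm $O(\Sigma\log n)$.

In (a), the first claim is trivial if $\tau'\le d$. Otherwise $M(\tau')=M^*(\tau')$. Since $H-nG$ is nondecreasing, (7) gives the claim with $\xi=\Xi'/n$. The second claim follows from (5).

In (b), take $t=d-\Lambda/2$. Except with probability $n^{-3}+2e^{-\Lambda/(8W)}$, all blockers have $a_f(t)\ge d$, and $\tau\le d_0+\Lambda/8$. Then $M(t)=M^*(t)$ and $H(\tau)\le\Lambda/8$, while $H(t)\ge\Lambda/2-W$. If also $\tau'\ge t$, then (7) forces $\Xi'\ge\Lambda/4$. This has probability $e^{-\Omega(\log^2n)}$. ∎

### B. Routes with two hops

**Theorem 2.** *For every $D$, there is a tree network with routes of at most two links, and $\alpha_e=1$ on every link, with the following properties. Under FCFS, every source has $\bar\Delta\le6$. Under OPF and HAF, a source with a one-link route has $\bar\Delta\ge D$.*

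For that source, the right side of (1) is less than 3.

*Proof.* Take $\alpha=1$. Stream 0 is fresh. Stream $i+1$ is a fresh target after one link whose blockers are copies of stream $i$. The FCFS claim follows from (4). For the other claim, we fix $i$ and let $n\to\infty$.

Let $b(t)$ count the packets of stream $i$ with stamp at most $t$ that have not passed by $t$. Lemma 2(a), with $d=0$ and induction on $i$, gives $\|a^+\|=\tilde O(1)$. By (2), $\|b\|=\tilde O(1)$.

A blocker brings $N(u,v]+b(u)-b(v)$ packets during $(u,v]$. By independence, the arrivals to the next link in any deterministic interval differ from the number of stamps in it by $\tilde O(\sqrt n)$ in $L^2$. This has two consequences.

First, $A(0,s]-S(0,s]=o(n)$ in probability. By monotonicity of the counts, this holds uniformly for bounded $s$.

Second, the total arrivals minus potential completions in $(-nu,0)$, divided by $n$, converge in finite-dimensional distributions to $\sqrt2B(u)-u$, where $B$ is standard Brownian motion. The supremum of the limit is exponential with mean one. The queue length $Q$ just before time 0 dominates all these net inputs, so
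$$\limsup_n\mathbb P(Q\le\gamma n)\le1-e^{-\gamma}\le\gamma.\tag{8}$$

Let $g_i(t)$ be the mean number of packets of stream $i$ with positive stamp that pass by time $t$. The number of such packets among all the blockers is $ng_i(t)+o(n)$ in probability, since each blocker contributes at most $N_f(0,t]$.

Add a point at 0 to the target's Poisson process. Let $p(t)$ be the probability that the packet with stamp 0 leaves by time $t$. On this event, it starts service at some $s\in[0,t]$, when no negative stamp is present. Hence
$$Q+A(0,s]-ng_i(t)-o(n)\le S(0,s],$$
and so $Q\le ng_i(t)+o(n)$. By (8), $\limsup_np(t)\le\limsup_ng_i(t)$.

The Mecke formula for Poisson processes gives $g_{i+1}(t)=\int_0^tp(x)\,dx$. Starting from $g_0(t)\le t$, Fatou's lemma yields
$$\limsup_ng_i(t)\le\frac{t^{i+1}}{(i+1)!}.$$
Except with probability $e^{-i/12}$, every packet generated after time 0 has stamp above $-i/12$. Stream $i$ therefore satisfies
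$$\limsup_n\mathbb P(\Delta<i/4)\le\limsup_ng_i(i/3)+e^{-i/12}\le(e/3)^{i+1}+e^{-i/12}.$$
Taking $i$ large and then $n$ large gives $\bar\Delta\ge i/5\ge D$. ∎

### C. Holding a packet at a link

The loads in Theorem 2 approach one, which leaves room for a bound polynomial in $K$ and $1/(1-\rho)$. To exclude this, we need links that hold a target for much longer. We obtain them from blockers whose backlogs have large and unpredictable fluctuations.

Fix an integer $J\ge7$. From now on, implied constants and powers of $\log n$ depend only on $J$. Set
$$q=n^{5/6},\qquad\nu=n^{25/24},\qquad w=\nu^2/q=n^{5/4}.$$

A *plateau at level* $d$ is a stream with floor $d$ such that
$$\mathbb E(a-d)^+\le w,\qquad\|(a-d)^+\|\le2w.\tag{9}$$
A stream has *ceiling* $z$ if $\|(a-z)^+\|=O(w)$.

For a stream with floor $d\ge0$, let $\beta(t)$ be the number of packets with stamp at most $t-d$ that have not passed by $t$, minus the number with larger stamps that have passed. This variable is $\mathcal F_t$-measurable. The number of packets passing in $(0,t]$ is
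$$N(-d,t-d]+\beta(0)-\beta(t).\tag{10}$$

Such a stream is a *signal of scale* $X\in[n^{7/4},n^J]$ if it has a ceiling $z$ with $0\le z-d=\tilde O(X)$, and there is $x=X/\tilde O(1)$ such that
$$\mathbb P(|\beta(t)-Z|<x)\le\tfrac12\quad\text{for all }t\ge nX\text{ and all }\mathcal F_0\text{-measurable }Z.\tag{11}$$
Every signal we use is built from plateaus in at most $J$ operations, so the constants stay uniform.

At a link, for $R>0$ and $c\in[0,1]$, put
$$V(u)=S(0,u]-A(0,u],\qquad V^*=\sup_{R\le u\le2R}\big(V(u)-cu\big).$$

**Lemma 3.** *Let $Z$ be $\mathcal F_0$-measurable and $y\ge0$.*

*(a) For any blockers, $\mathbb P(|V^*-Z|\le y)\le(2y+1)/\sqrt{nR}$.*

*(b) If the blockers are signals of scale $X$ and $R=nX$, then $\mathbb P(|V^*-Z|\le y)=\tilde O\big(y/(X\sqrt n)+n^{-1/6}\big)$.*

*Proof.* In (a), $V^*-Z$ is the sum of $S(0,R]$ and an independent variable. No atom of the Poisson variable $S(0,R]$ exceeds $(\mu R)^{-1/2}$.

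In (b), cover $[R,2R]$ by a grid of $n^2+1$ points $u_i$ with spacing $X/n$. By (2), $\|\beta^+\|=\tilde O(X)$, and the floor gives $\mathbb P(\beta<0)\le n^{-4}$. We can therefore clip $\beta$ to an interval $[0,\tilde O(X)]$ so that the clipped variable $\bar\beta$ satisfies $\mathbb P(\bar\beta\ne\beta)\le2n^{-4}$.

Except with probability $O(1/n)$, clipping affects no blocker at any grid point, and the Poisson counts $S(0,u_i]$ and $\sum_fN_f(-d,u_i-d]$ are within $\tilde O(n\sqrt X)$ of their means. Between grid points, $V$ increases only through $S$. Thus (10) gives
$$V^*-Z=\max_i\Big(c_i+\sum_{f=1}^n\bar\beta_f(u_i)\Big)+\tilde O(X+n\sqrt X),$$
where the $c_i$ are $\mathcal F_0$-measurable. Since $X\ge n^{7/4}$, the error is $\tilde O(n^{-3/8}X\sqrt n)$.

By (11), $\mathbb E\operatorname{Var}(\bar\beta_f(u_i)\mid\mathcal F_0)\ge x^2/3$. These conditional variances are independent over $f$ and bounded by $\tilde O(x^2)$. By Hoeffding's inequality, their average is at least $x^2/6$ for every $i$, except with probability $O(1/n)$. The blockers remain independent given $\mathcal F_0$. After centering and dividing by $x/\sqrt6$, we apply (3) conditionally, with $B=\tilde O(1)$. ∎

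**Lemma 4.** *Let a target cross 100 consecutive links with $\alpha=1/n$, whose blockers are all copies of one stream with floor $d$. Take $y=n^{15/8}$. If that stream is a signal of scale $X$, we may instead take $y=Xn^{3/8}$. Suppose that $0\le d^+-d^-\le y/4$ and $G(d^+)\le q$. Then the passage times $\tau$ and $\tau'$ before and after these links satisfy*
$$\mathbb P(\tau'<d^+)\le101\,\mathbb P(\tau<d^-)+O(n^{-25/6}).$$

*Proof.* Consider one link. Take $c=1-1/n$, with $R=n^{17/6}$ for the first choice of $y$ and $R=nX$ for the second.

The process $V(u)-cu$ has stationary ergodic increments with drift $2/n$. Its running supremum $I(t)$ over $(-\infty,t]$ is therefore finite and has stationary increments with the same drift. By Lemma 3 and Markov's inequality,
$$\mathbb P(V^*\ge I(0)-y)\le\mathbb P(|V^*-I(0)|\le y)+\frac{4R}{ny}=O(n^{-1/24}).$$
Shift time by $d^--R$. Except with probability $O(n^{-1/24})$, there is then $u\le d^-$ such that
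$$S(u,t]<A(u,t]+c(t-u)-y\qquad\text{for all }t\in[d^-,d^+].\tag{12}$$

Next, count the blocker packets with stamp above $-\sqrt n$ that arrive by time $d^+$. Except with probability $n^{-3}$, all blockers have $a_f(d^+)\ge d$. On that event, (2) bounds the count by a variable of mean $O(n(\sqrt n+G(d^+)))=O(nq)$. So the count exceeds $y/4$ with probability $O(n^{-1/24})$.

Call the link *good* if (12) holds and this count is at most $y/4$. Goodness and the choice of $u$ depend only on that link's service process and blockers. They are independent across links and independent of the incoming target. In particular, no link is good with probability $O(n^{-100/24})$.

Except with probability $101\,\mathbb P(\tau<d^-)+e^{-\Omega(\sqrt n)}$, the incoming target has all of the following properties:

- $\tau\ge d^-$, and its lag is at least $d^-$ at the time $u$ of each good link;
- it has a stamp in $(-\sqrt n,0]$;
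- $N_0[-v,0]\ge cv-n^{3/2}$ for all $v\ge0$, by (2).

Suppose that these hold, that some link is good, and that $\tau'<d^+$. The last target packet with stamp at most 0 starts service at the good link at a time $t\in[d^-,d^+]$. By then, every packet with a smaller stamp that has arrived has also left. Moreover, the target packets with stamps in $[u-d^-,0]$ all arrived after $u$. Hence
$$S(u,t]\ge A(u,t]-y/4+c(d^--u)-n^{3/2}-1.$$
Together with (12), this gives $y<y/2+n^{3/2}+1$, a contradiction. ∎

### D. Amplifying the fluctuations

Independent fluctuations of size $X$ in $n$ blockers add up to size $X\sqrt n$. A younger target receives only the service they leave unused, so it absorbs this whole fluctuation.

**Lemma 5.** *Consider a link in one of two cases.*

*(i) The blockers are plateaus at level $d=z$, $\alpha\in\{n^{-3/4},n^{-1}\}$, and $X'=n/\alpha$.*

*(ii) The blockers are signals of scale $X$ with floor $d$ and ceiling $z$, $\alpha=1/n$, and $X'=X\sqrt n\le n^J$.*

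*There is $\Lambda_0$, with $X'\le\Lambda_0=\tilde O(X')$, for which the following holds. If the target is a plateau at level $d_0\ge0$ and $\Lambda=d-d_0\in[\Lambda_0,2\Lambda_0]$, then the output is a signal of scale $X'$ with floor $d_0$ and ceiling $z$.*

*Proof.* The floor is inherited from the target. The ceiling follows from Lemma 2(a) at level $z$.

The hypotheses of Lemma 2 at level $d$ hold with $W=2w$ in case (i), and with $X\le W=\tilde O(X)$ in case (ii). Take $\Lambda_0=\Sigma\log^3n$. Then $z-d_0=\tilde O(X')$, and only (11) remains to be proved.

Let $R=n/(\alpha^2\log^4n)$ in case (i) and $R=nX$ in case (ii). Then $2\Lambda\le R$ and $2R\le nX'$. Cover $[0,2R]$ by $O(n)$ grid points with spacing at most $\Lambda/8$, including $0$, $R$, and $2R$. Let $a'$ be the output lag. By the floors and Lemma 2(b), with probability $1-O(n^{-2})$ every grid point satisfies
$$d_0\le a'<d-\Lambda/2,\qquad a_1,\dots,a_n\ge d.$$
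Lags grow at rate at most one, so $a'(t)<a_f(t)$ for every blocker throughout $[0,2R]$. During this interval, a target packet can thus start service only when no blocker is present.

Also, the target packets with stamps in $[R-d_0,2R-d]$ leave during $(R,2R]$. With probability $1-o(1)$ there are at least two of them, so the link is free of blockers at some time in $[R,2R]$. We work on these events.

Let $Q(t)$ be the number of blocker packets at the link. The number of potential completions in $(0,t]$ not used by blockers is the nondecreasing function
$$U(t)=V(t)+Q(t)-Q(0).$$
After the last blocker-free period in $[R,2R]$, this function increases by at most one up to time $2R$. Therefore, with $c=0$,
$$0\le U(2R)-V^*+Q(0)\le1.$$

The count $U(2R)$ consists of target departures and unused potential completions. The latter have mean $2\alpha R$. Applying (10) to the output gives
$$\beta'(2R)=\big[\beta'(0)+Q(0)+2R\big]-V^*+E.$$
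The bracket is $\mathcal F_0$-measurable. On our events, $|E|$ is bounded by a variable of mean $O(\sqrt R+\alpha R)$.

In case (i), take $x'=X'/\log^3n$. Then $\sqrt R+\alpha R=o(x')$ and $x'=o(\sqrt{nR})$. In case (ii), $\sqrt R+\alpha R=O(X)$, and we take $x'=X'/\log^Cn$ for a large constant $C$. In both cases, Lemma 3 gives
$$\mathbb P(|\beta'(2R)-Z|<x')=o(1),$$
uniformly over $\mathcal F_0$-measurable $Z$. Stationarity extends this to every $t\ge2R$, since $\mathcal F_0\subseteq\mathcal F_{t-2R}$. ∎

### E. Routes with $K$ hops

**Theorem 3.** *Fix $K\ge102$ and either OPF or HAF. For all $\rho$ close enough to one, there is a tree network with loads at most $\rho$ and routes of at most $K$ links in which some source has*
$$\bar\Delta\ge(1-\rho)^{-K/800}.$$

*Proof.* Take $J=6+\lfloor(K-2)/100\rfloor$, and put $X_j=n^{j/4}$ and $\ell_j=n^{1/16}X_j$.

A fresh stream is a plateau at level $-n$. Suppose we have plateaus at levels from $-n$ to $d$, with consecutive gaps at most $2w$, and that $d+n\le\ell_J$. We construct one at a level $d'\in[d+q,d+2w]$.

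*Construction.* Let $k\ge7$ be the least index with $\ell_k\ge d+n$. Then $k\le J$.

If $k>7$, choose an available level $z\in[d-2n^{3/2},d-n^{3/2}]$. We build signals of scale $X_j$ with ceiling $z$ for all $7\le j<k$. Case (i) of Lemma 5 gives $j=7,8$, and case (ii) leads from $j-2$ to $j$. The floor of signal $j$ is at least
$$z-\tilde O(X_j)\ge d-\ell_j/2\ge0.$$
The target plateaus required by Lemma 5 are available because $\Lambda_0\ge2w$.

Send a fresh target through groups of 100 links with $\alpha=1/n$. For $j=k-1,\dots,7$, in this order, the blockers of a group are copies of signal $j$. In one final group, they are copies of the plateau at level $d$.

Let $G$ refer to this last plateau, and define $d'$ by $G(d')=q$. By (5), $q\le d'-d\le q+w$. We show that the output is a plateau at level $d'$.

*The floor.* The fresh target has lag below $d-\ell_k$ with probability at most $e^{-n}$. Apply Lemma 4 to group $j$ with $d^-=d-\ell_{j+1}$ and $d^+=d-\ell_j$. Its hypotheses hold because $d^+$ is below the blockers' floor and
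$$\ell_{j+1}=X_jn^{5/16}\le X_jn^{3/8}/4.$$
Apply it to the final group with $d^-=d-\ell_7$ and $d^+=d'$, using $\ell_7+2w\le n^{15/8}/4$. There are at most $J$ groups. So the final passage time $\tau'$ satisfies $\mathbb P(\tau'<d')=O(n^{-25/6})\le n^{-4}$.

*The norm in (9).* Let $\tau$ be the passage time before the final group. Apply Lemma 2(a), at level $z$ and with $W=O(w)$, to each preceding link. It bounds $(\tau-z)^+$ by a deterministic $O(w)$ plus a nonnegative variable of norm $\tilde O(n)$. Since $d-z\ge n^{3/2}$, we get
$$\|(\tau-d)^+\|=\tilde O(n).$$
This also holds when $k=7$, since the target is then fresh and $d\ge-n$.

Applying Lemma 2(a) at level $d$ to the final group gives $\|G(\tau')\|=\tilde O(n)$. By (5),
$$\|(\tau'-d')^+\|\le\|G(\tau')+w\|\le2w.$$

*The mean in (9).* Put $\bar t=\mathbb E(\tau'\vee d')$. We need $\bar t-d'\le w$. Jensen's inequality gives
$$G(\bar t)\le\mathbb EG(\tau')+q\le\nu.$$
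If $d'-d\ge\nu$, then (5) gives $\bar t-d\le\nu+w$, as required. If $d'-d<\nu$, convexity and $G(d)=0$ give
$$\nu\ge G(\bar t)\ge q\,\frac{\bar t-d}{d'-d},$$
so $\bar t-d\le\nu^2/q=w$.

*Conclusion.* The output satisfies exactly the conditions assumed of the earlier plateaus. The step can therefore be repeated, with the same $n$, until the level exceeds $\ell_J-n$. The last plateau has
$$\bar\Delta\ge(1-n^{-4})(\ell_J-n)\ge n^{J/4}.$$

The source of a plateau crosses at most $100(J-6)$ links. Turning it into a signal adds one link, and using it as a blocker adds one more. Every route thus has at most $K$ links.

Every load is at most $1-1/(n^2+n+1)$. Choose the largest $n$ for which this is at most $\rho$. For $\rho$ near one, $n\ge\frac12(1-\rho)^{-1/2}$. Since $J\ge K/100+4$, the theorem follows. ∎

## VI. Conclusions and future work

We studied OPF and HAF in lossless networks with equal-rate Poisson sources and exponential links. The FCFS guarantee does not extend to them, even on trees with two-hop routes. For fixed $K$ and $\rho\to1$, their worst-case average AoI is $(1-\rho)^{-\Theta(K)}$, while FCFS never exceeds $2K/(1-\rho)$.

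The examples are very large and depend on the load, so they do not conflict with the line and dumbbell simulations of [1]. They show that a polynomial guarantee needs further restrictions on the topology or a change of policy, such as discarding stale packets.

The constants $1/800$ and $3$ in the exponent were not optimized, and the exact value is open. It also remains open whether the AoI on trees can grow exponentially in $K$ at one fixed load.
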